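# Causal Discovery from Interval-Based Event Sequences in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of discovering causal mechanisms among events that have duration. In the model of Cornanguer, Cüppers, and Vreeken, a mechanism may act only while $w$ out of $n$ events are in a given state. Searching for it means trying about $n^w$ conditions and guessing which occurrence caused which. We show that neither is necessary. Under explicit bounds on rates, cascades and durations, one observed sequence of length $\mathrm{poly}(2^w/\varepsilon)\log^2 n$ suffices to recover the structural causal model in time $n^2\,\mathrm{poly}(2^w/\varepsilon)\log^2 n$, where $\varepsilon$ is the strength of the weakest mechanism. In the worst case every method needs a sequence of length $\Omega(2^w/\varepsilon)$, so our cost is polynomial in $n$ and in the amount of data required anyway. We assume no bound on the degree or depth of the graph. The main tool is a short-time expansion of the process whose radius of convergence depends neither on the size of the system nor on the order of its interactions.

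## 1 Introduction

Causes often act jointly. This makes causal discovery expensive, because a group of causes can matter even though none of its members is associated with the effect.

Suppose that a drug is given only to patients who are ventilated, have a fever, and are on neither of two other drugs. A hospital records hundreds of event types, and we do not know which four to examine. The four also influence each other, and the drug may be triggered, after a delay, by further events.

Cornanguer, Cüppers, and Vreeken (2026) proposed a causal model for such data, together with the algorithm NIAGARA. They name three obstacles: interacting parents, limited data, and the unknown assignment of occurrences to mechanisms. Their recovery guarantee assumes all three away, as it requires exhaustive enumeration, infinite data, and the correct assignment. Their implementation allows two interacting parents, and without such a bound it faces $3^n$ conditions.

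We remove the three obstacles together. For instance, when conditions have $\log n$ literals and mechanisms have strength $1/n$, every event can have on the order of $n$ parents. Enumeration then costs $n^{\Theta(\log n)}$, even if the graph is known. Our algorithm runs in polynomial time.

The idea is to wait until the events of a set $S$ start and end in quick succession. Such an episode resembles a factorial experiment on $S$, provided that nothing else changes meanwhile. Episodes short enough to ensure this are far too rare. We therefore use longer ones, during which the rest of the system does react, and extrapolate to length zero. We prove that this has only polynomial cost when mechanisms are conditioned on conjunctions.

We make four contributions.

(a) We give an algorithm, SLUICE, that recovers the model from one sequence in polynomial time, without matching occurrences (Theorem 1).

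(b) We show that its dependence on $w$ and $\varepsilon$ is optimal up to a polynomial (Theorem 2).

(c) We prove a short-time expansion that is uniform in $n$, $w$ and $\varepsilon$ (Theorem 3).

(d) We prove that dependence among the parents cannot hide a mechanism, so no incoherence assumption is needed (Lemma 4).

## 2 Preliminaries

We first collect two elementary tools.

### 2.1 Polynomials on the Cube

Every function on $\{0,1\}^n$ has a unique form $g=\sum_T g_Ty^T$, where $y^T=\prod_{i\in T}y_i$. We write $\|g\|_1=\sum_T|g_T|$ and

$$\partial_Sg=\sum_{T\supseteq S}g_Ty^{T\setminus S},\qquad \nabla_Sg=y^S\partial_Sg .$$

Inclusion–exclusion gives

$$\partial_Sg(y)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,g(y_A=1,\;y_{S\setminus A}=0,\;y_{S^c}),\tag{1}$$

$$g_Ty^T=\sum_{S\supseteq T}(-1)^{|S\setminus T|}\,\nabla_Sg .\tag{2}$$

### 2.2 Extrapolation

The following is a standard consequence of Lagrange interpolation (Appendix A.1).

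**Lemma 1 (Extrapolation).** *Let $C_0\ge1$ and $\theta_0=1/(22C_0)$. Suppose that $|u(\theta)-\sum_{r<k}u_r\theta^r|\le M(C_0\theta)^k$ for all $k\ge1$ and $\theta>0$. For each $r<k$ there are explicit weights $\omega_1,\dots,\omega_k$, independent of $u$, such that*

$$\sum_p|\omega_p|\le\theta_0^{-r}11^k,\qquad \Big|u_r-\sum_p\omega_p\,u(p\theta_0/k)\Big|\le M\theta_0^{-r}2^{-k}.$$

## 3 Theory

We now describe the model and state the main results.

### 3.1 Notations

Let $\Sigma=\{1,\dots,n\}$ be the events, with $n\ge2$. We observe the starts and ends of their occurrences on $[0,\mathcal T]$, with the system empty at time $0$. Occurrences may overlap.

Let $N_i(t)$ count the ongoing occurrences of $i$, and let $y_i(t)=\mathbb 1\{N_i(t)=0\}$ indicate that $i$ is *not* ongoing. A *condition* is a satisfiable, possibly empty, conjunction of literals $on(i)$ and $\neg on(i)$. We view it as a function $F(y)\in\{0,1\}$.

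### 3.2 Causal Model

Following Cornanguer et al. (2026), independent mechanisms of two kinds generate the starts of $i$.

- A *Poisson mechanism* $\kappa$ generates starts at rate $c_\kappa$ while its condition $F_\kappa$ holds. One of them, the background, has the empty condition.
- A *triggered mechanism* $j\to i$ reacts to each start of $j$ at which its condition $F_{ji}$ holds. With probability $\alpha_{ji}$ it generates one start of $i$, after an exponential delay of rate $\lambda_{ji}$. The condition does not mention $j$.

The parents of $i$ are the events that appear in its mechanisms, and the resulting graph is acyclic.

The list of Poisson mechanisms cannot be identified. Equal rates under $on(j)$ and $\neg on(j)$, for example, merely add to the background. The process, with or without interventions on events, depends on this list only through the *rate function*

$$f_i=\sum_\kappa c_\kappa F_\kappa ,$$

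so this is what we recover.

We make the following assumptions, with parameters $B\ge2$, $w\ge1$ and $0<\varepsilon\le1/2$.

**(A1) Rates.** Each background rate is at least $1/B$. The rates $c_\kappa$ of each event sum to at most $B$. All $\lambda_{ji}$ lie in $[1/B,B]$.

**(A2) Cascades.** Each ordered pair has at most one triggered mechanism, and $\alpha_{ji}=0$ if it has none. The matrix $\mathrm{Id}+\alpha+\alpha^2+\cdots$ has row and column sums at most $B$.

**(A3) Durations.** The durations of $i$ are i.i.d. and independent of all other randomness. Each is the absorption time of an unknown finite Markov chain, whose states we call *stages* and whose total jump rate is at most $B$. The duration has density $\mu_i\ge1/B$ at zero and exceeds $t$ with probability at most $Be^{-t/B}$.

**(A4) Order and strength.** Each condition has at most $w$ literals. Each $c_\kappa$ and each nonzero $\alpha_{ji}$ is at least $\varepsilon$.

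Assumption (A2) bounds the expected size of a cascade and the mean rate of each event. Exponential durations with rates in $[1/B,B]$ satisfy (A3).

We set

$$\Lambda=2^w/\varepsilon\ge4 .$$

Throughout, $C$ denotes a constant that depends only on $B$ and may change from line to line.

### 3.3 Data Modeling

Let $Q_{ji}$ count the *pending* starts of $i$, those that $j$ has triggered but that have not yet happened. The *coordinates of $i$* are the numbers $Q_{ji}$, $j\in\Sigma$, and the numbers of ongoing occurrences of $i$ in each stage. Their sum $\ell_i$ is the *load* of $i$.

All coordinates together form a Markov chain $Z_t$, with generator $L$. Event $i$ starts at rate

$$h_i=f_i(y)+\sum_j\lambda_{ji}Q_{ji},\qquad 1/B\le h_i\le B(1+\ell_i).$$

We observe neither the pending starts nor the stages.

### 3.4 Learnability

**Theorem 1 (Polynomial-Time Recovery).** *Assume (A1)–(A4), and let $0<\delta\le1/2$. Given $B,w,\varepsilon,\delta$ and one sequence of length*

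$$\mathcal T=\Lambda^C\log^2(n/\delta),$$

*SLUICE performs an expected number of at most $n^2\Lambda^C\log^2(n/\delta)$ arithmetic operations. With probability at least $1-\delta$ it returns*

*(i) exactly the triggered mechanisms and their conditions, with every $\alpha_{ji}$ and $\lambda_{ji}$ to within $\varepsilon/3$;*

*(ii) polynomials $\hat f_i$ with $\|\hat f_i-f_i\|_1\le\varepsilon/3$ for every $i$.*

*In particular, it recovers the graph exactly if each event in a Poisson condition of $i$ appears in a monomial of $f_i$ whose coefficient has magnitude at least $\varepsilon$.*

Since (A4) remains true when $\varepsilon$ decreases, any accuracy can be reached. Hence the rate functions and triggered mechanisms are identifiable.

**Theorem 2 (Lower Bound).** *For all $w$, $\varepsilon$ and $n>w$, there are two models with different graphs that satisfy all conditions of Theorem 1 with $B=2$, such that any method finding the graph of each with probability at least $2/3$ needs $\mathcal T\ge\Lambda/3$.*

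We prove Theorem 1 in Section 5 and Theorem 2 in Appendix A.7.

## 4 Probe-based Model Selection

Instead of scoring whole models, we test whether a set of events interacts in a rate function. This section builds the test. The proofs are in Appendices A.2–A.5.

**Windows.** Let $a=1/(4B^2)$. A law of the chain $(Z_t)_{t\ge0}$ is *regular* if, for all $t\ge0$, $I\subseteq\Sigma$ and $\sigma\in\{0,1\}^I$,

$$\mathbb E\,e^{a\sum_{i\in I}\ell_i(t)}\le C^{|I|},\qquad \mathbb P(y_I(t)=\sigma)\le C\rho^{|I|},\qquad \mathbb P(y^I(t)=1)\ge C^{-|I|}.\tag{3}$$

Here $C$ and $\rho<1$ are the constants, depending only on $B$, supplied by Appendix A.2. Mixtures and forward time shifts of regular laws are regular.

Fix $H\ge2$. We cut the sequence into $m$ blocks of length $\tau+H+1$. In each block we skip $\tau$ time units, then a further time drawn uniformly from $[0,H]$, and keep a *window* of length one.

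**Lemma 2 (Sampling).** *Fix $K$ functions of a window with values in $[-1,1]$, and let $\tau=C\log(nm/\delta)$. With probability at least $1-\delta$ there is a regular law $\mathbb P^\circ$ with the following property. If $\mathbb P$ is its shift by a uniform time in $[0,H]$, then all $K$ empirical means are within $\sqrt{2\log(4K/\delta)/m}$ of their expectations under $\mathbb P$.*

From now on $\mathbb P$ is this law. Functions of the state are evaluated at time $0$ unless we say otherwise.

**Expansion.** Given $\theta>0$, we call $((p-1)\theta,p\theta]$ *phase* $p$ and write $[p]$ for evaluation at time $p\theta$. A *statistic on* $R\subseteq\Sigma$ is a function $\Phi\in[-1,1]$ of the counts $N_i[p]$ with $i\in R$ and $0\le p\le8$.

**Theorem 3 (Uniform Expansion).** *There is $C_0\ge 1$, depending only on $B$, with the following property. For every regular law and every statistic $\Phi$ on $R$, there are numbers $\langle\Phi\rangle_r$ such that*

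$$\Big|\mathbb E\Phi-\sum_{r<k}\langle\Phi\rangle_r\theta^r\Big|\le C_0^{|R|}(C_0\theta)^k\qquad\text{for all }k\ge1,\ \theta>0 .$$

Each time derivative can bring $w$ new events into play, which suggests a radius of order $1/w$. But these events enter through conjunctions, and by (3) a long conjunction is exponentially unlikely to hold. The two effects balance.

By Lemmas 1 and 2, we can therefore estimate coefficients of order $O(w)$ to any accuracy $\Lambda^{-O(1)}$ at polynomial cost. We extend $\langle\cdot\rangle_r$ linearly to sums of statistics.

**Probes.** For nonempty $S$, define the *sweep*

$$V_S=\prod_{i\in S}y_i[0]\,(1-y_i[1])\,(y_i[2]+y_i[3]-1)\,y_i[4].$$

It asks each event of $S$ to start in phase 1 and to be over after phase 4. An end in phase 2 counts $+1$, and an end in phase 4 counts $-1$. Let $V_S'$ be the same expression four phases later.

Let $X_v[p]=\mathbb 1\{N_v[p]>N_v[p-1]\}$. For a target $v\notin S$, the *probe* is

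$$\Pi_{S,v}=V_S\,X_v[3]\;V_S'\,X_v[7].$$

**Lemma 3 (Value of a Probe).** *There is a function $W_S\ge B^{-4|S|}$ of the state such that, under every regular law and for every polynomial $g$,*

$$\langle\Pi_{S,v}\rangle_{4|S|+2}=\mathbb E\big[W_S(\nabla_Sf_v)^2\big],\qquad \big\langle V_S\,g[2]\,V_S'\,g[6]\big\rangle_{4|S|}=\mathbb E\big[W_S(\nabla_Sg)^2\big].$$

The unknown start rates of $S$ enter only through the positive weight $W_S$. The triggered starts of $v$ cancel, which is why no matching is needed.

**No Cancellation.** Dependent parents could conceivably make a nonzero polynomial almost vanish on the data. The next lemma excludes this.

**Lemma 4 (No Cancellation).** *Suppose that the monomials of $g$ lie in a family of at most $2B\Lambda$ sets that is closed under taking subsets. Then $\mathbb E\,g^2\ge\Lambda^{-C}\|g\|_1^2$.*

The lemma applies to $\mathcal D_v$, the family of all subsets of the variable sets of the Poisson conditions of $v$, because $|\mathcal D_v|\le 2^wB/\varepsilon=B\Lambda$. It also shows that every condition with at most $w+3$ literals has probability at least $\Lambda^{-C}$.

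## 5 Algorithm

SLUICE has a precision parameter $\eta=\Lambda^{-C'}$, where $C'$ is large compared with the constants $C$ below. None of these depends on $\eta$. We take $H=1/\eta$.

In Sections 5.1–5.3 we assume that every coefficient and expectation we request is known to within $\eta^3$. We justify this in Section 5.5. All formulas for coefficients are derived in Appendix A.4. The steps are run for each target $v$.

### 5.1 Rate Functions

We write $f=f_v$.

**Step 1: Interacting sets.** Start from $\mathcal S=\{\varnothing\}$. For each $S\in\mathcal S$ with $|S|<w$ and each $i\notin S\cup\{v\}$, consider $S'=S\cup\{i\}$. Add $S'$ to $\mathcal S$ if the estimate of $\langle\Pi_{S',v}\rangle_{4|S'|+2}$ exceeds $\eta^3$.

If $S'\notin\mathcal D_v$, then $\nabla_{S'}f=0$, and $S'$ is rejected by Lemma 3. If $S'\subseteq T$ and $|f_T|\ge\eta$, then Lemmas 3 and 4 bound the coefficient below by $\Lambda^{-C}\eta^2>2\eta^3$, and $S'$ is accepted. By induction on the size of the sets,

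$$\{T:|f_T|\ge\eta\}\subseteq\mathcal S\subseteq\mathcal D_v .$$

**Step 2: Coefficients.** For each event $i$ that appears in $\mathcal S$, let $\mathcal S_i=\{S\in\mathcal S:i\in S\}$. For sets $S,T$ containing $i$, define

$$G_{ST}=\big\langle y^{S\cup T}[0]\,(1-y_i[1])\,y_i[2]\big\rangle_2=\mu_i\,\mathbb E[h_iy^{S\cup T}],$$

$$b_S=\big\langle y^S[0]\,V_{\{i\}}X_v[3]\big\rangle_3=\sum_{T\ni i}G_{ST}f_T .\tag{4}$$

Solve the estimated system (4), restricted to $S,T\in\mathcal S_i$.

The system has dimension at most $B\Lambda$, and $|G_{ST}|\le C$ by (3). Since $\mu_ih_i\ge B^{-2}$, Lemma 4 bounds its smallest eigenvalue below by $\Lambda^{-C}$. The omitted coefficients have total magnitude at most $B\Lambda\eta$, and $\|f\|_1\le 2^wB$. The solution therefore has error at most $\Lambda^C\eta$.

For each nonempty $T\in\mathcal S$, take $\hat f_T$ from the system for $i=\min T$. Set $\hat f_T=0$ outside $\mathcal S$. This gives the nonconstant part of $f$ to within $\Lambda^C\eta$ in $\|\cdot\|_1$.

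### 5.2 Triggered Mechanisms

**Step 3: Triggers and conditions.** For $j\ne v$, let $O=(1-y_j)(1-y_v)$. Let $\gamma_{jv}=\alpha_{jv}\lambda_{jv}$, which is zero if there is no triggered mechanism $j\to v$. For $P$ equal to $1$ or to a literal on a third event, compare the two orders in which $j$ and $v$ can start:

$$\begin{aligned}\Psi(P)&=\big\langle (PO)[0]\,\big(X_j[1]X_v[2]-X_v[1]X_j[2]\big)\big\rangle_2\\&=\mathbb E\big[PO\,(\gamma_{jv}F_{jv}h_j-\gamma_{vj}F_{vj}h_v)\big].\end{aligned}\tag{5}$$

If $j$ does not trigger $v$, then $\Psi(1)\le0$. If it does, then $\gamma_{vj}=0$ by acyclicity. In that case $\Psi(P)=0$ when $P$ contradicts $F_{jv}$, and $\Psi(P)\ge\Lambda^{-C}$ otherwise, by Lemma 4.

Thresholding at $\eta^3$ thus finds every trigger. It also finds the condition, since a literal belongs to $F_{jv}$ exactly when its negation contradicts $F_{jv}$. Finally,

$$\gamma_{jv}=\Psi(1)\big/\big\langle(OF_{jv})[0]\,X_j[1]\big\rangle_1 .$$

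The denominator equals $\mathbb E[OF_{jv}h_j]\ge\Lambda^{-C}$, so we obtain $\gamma_{jv}$ to within $\Lambda^C\eta^3$.

### 5.3 Delays and Constant Terms

**Step 4: Delays.** Let $j$ trigger $v$. Let $R$ consist of all triggers of $v$ and all events in $F_{jv}$. Take $\theta=\sqrt\eta$.

Let $\mathcal E$ be the set of windows in which $F_{jv}$ holds at time $0$ and the only start or end among $R$ in phases 1–5 is one start of $j$ in phase 3. With $K_p$ the number of starts of $v$ in phase $p$, and $\psi=(1,-1,0,-1,1)$, set

$$Y=\mathbb 1_{\mathcal E}\sum_{p=1}^5\psi_p\Big(\min(K_p,2)-\int_{\text{phase }p}f(y(t))\,dt\Big).$$

**Lemma 5 (Delays).** *We have $\mathbb P(\mathcal E)\ge\theta\Lambda^{-C}$ and $\big|\mathbb EY+\alpha_{jv}\lambda_{jv}^2\theta^2\,\mathbb P(\mathcal E)\big|\le C\theta^4$.*

The proof is in Appendix A.6. The constant term of $f$ does not affect $Y$. Using our estimate for the other terms changes $Y$ by at most $\mathbb 1_{\mathcal E}\,\theta\Lambda^C\eta$.

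The empirical version of $-\mathbb EY/(\theta^2\mathbb P(\mathcal E))$ therefore estimates $\alpha_{jv}\lambda_{jv}^2$ with error at most

$$\Lambda^C(\theta+\eta/\theta+\eta^3/\theta^3)\le\Lambda^C\sqrt\eta .$$

We also know $\gamma_{jv}=\alpha_{jv}\lambda_{jv}\ge\varepsilon/B$. Division gives $\lambda_{jv}$ and then $\alpha_{jv}$, each to within $\Lambda^C\sqrt\eta$.

**Step 5: Constant term.** The total $Q=\sum_jQ_{jv}$ satisfies $LQ=\sum_j\alpha_{jv}F_{jv}h_j-(h_v-f)$. By Dynkin's formula and (3),

$$|\mathbb E\,LQ|=|\mathbb E^\circ Q(H)-\mathbb E^\circ Q(0)|/H\le C\eta .$$

Hence, up to $C\eta$,

$$f_\varnothing=\langle X_v[1]\rangle_1-\sum_j\alpha_{jv}\big\langle F_{jv}[0]X_j[1]\big\rangle_1-\sum_{T\ne\varnothing}f_T\,\mathbb Ey^T .$$

There are at most $B/\varepsilon$ triggers, so substituting our estimates gives $f_\varnothing$ to within $\Lambda^C\sqrt\eta$.

### 5.4 Computational Complexity

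We stop the algorithm if a list exceeds its known bound: $B\Lambda$ sets, $B/\varepsilon$ triggers, or $w$ literals. Per target, Steps 1 and 3 then make at most $n\Lambda^C$ requests, and the other steps at most $\Lambda^C$.

One pass over the data tabulates all counts $N_i[p]$. After that, a request costs $m\Lambda^{O(1)}$ operations. The exception is Step 4, where scanning the windows costs $nm\Lambda^{O(1)}$ in expectation. The expected total is $n^2m\Lambda^{O(1)}+O(n\mathcal T)$.

### 5.5 Guarantees

*Proof of Theorem 1.* Fix $C'$ so large that the inequalities above hold and all errors $\Lambda^C\sqrt\eta$ are at most $\varepsilon/6$. From here on, constants may depend on $C'$, which itself depends only on $B$.

Each requested coefficient has order $O(w)$ and concerns $O(w)$ events. By Theorem 3 and Lemma 1 with $k=O(\log\Lambda)$, it is determined to within $\eta^3$ by $k$ expectations known to within $\Lambda^{-C}$. The phases fit in a window because $8\theta_0\le1$.

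All expectations that a correct run can request lie in a list fixed in advance. The list contains the statistics above for all choices of events and literals, and the true $\mathbb 1_{\mathcal E}$ and $Y$, suitably rescaled, for each triggered mechanism. Its size is at most $k(2n)^{O(w)}$.

By Lemma 2, $m=\Lambda^C\log(n/\delta)$ windows give the required accuracy with probability at least $1-\delta$. They occupy a length

$$m(\tau+H+1)\le\Lambda^C\log^2(n/\delta).$$

Sections 5.1–5.4 now give (i), (ii) and the running time. For the graph, we keep the triggered mechanisms and the monomials with $|\hat f_T|>\varepsilon/2$. ∎

## 6 Related Work

Causal models for event sequences with identifiability results include SHP (Qiao et al. 2023), CASCADE (Cüppers et al. 2024) and NIAGARA (Cornanguer et al. 2026). We use the last model but not its identifiability proof. That proof asserts that triggered events cannot have exponential interarrival times. However, a thinned and independently delayed stationary Poisson process is again Poisson (Last and Penrose 2018).

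Guarantees on cost usually require few parents. Nodelman, Shelton, and Koller (2003) learn continuous-time Bayesian networks by enumerating parent sets of bounded size. Linkerhägner et al. (2026) show that logarithmic observation time suffices for Hawkes networks with bounded in-degree and weak pairwise interactions.

Closest to our result is the work of Gaitonde, Moitra, and Mossel (2025), which builds on Bresler, Gamarnik, and Shah (2018). They learn Markov random fields of order $w$ and degree $d$ from Glauber dynamics in time $O(n^2\log n)$, with constants polynomial in $d^w$. Their dynamics differ from ours, so neither theorem contains the other. The idea of estimating a squared local effect from two nearby observations is theirs. They choose windows so short that no neighbor changes. We let neighbors change and test whole sets, which avoids the factor $d^w$.

Growing sets one variable at a time, as in Step 1, is due to work on Boolean learning. Bshouty et al. (2005) use it for the simple random walk on the cube, and Awasthi, Feldman, and Kanade (2013) with local membership queries. We have neither known dynamics nor queries. Independent snapshots would not be a substitute. A rate function can encode a noisy parity of $w$ events, for which the best known algorithms take time $n^{\Omega(w)}$ (Valiant 2015).

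Estimating time derivatives by interpolation is established in the learning of quantum dynamics (Stilck França et al. 2024; Ivashkov et al. 2026). There the experimenter prepares the initial state, and derivatives of low order suffice. We need derivatives of order $4w+2$, which Theorem 3 makes affordable. Lemma 2 uses the cluster construction of Hawkes and Oakes (1974).

## 7 Conclusion

We showed that causal models for interval-based events can be recovered from one sequence at a cost polynomial in $n$ and in the necessary amount of data. Neither interacting parents nor the unknown matching of causes to effects is a computational barrier.

The result is theoretical. The exponent $C$ is large, and we report no experiments. We assume that all events are observed and that each ordered pair has at most one triggered mechanism. Assumption (A3) also excludes the log-normal durations simulated by Cornanguer et al. Whether polynomial time is possible for arbitrary durations remains open.

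## A Appendix

### A.1 Extrapolation

*Proof of Lemma 1.* Let $P_p(x)=\prod_{q\ne p}(kx-q)/(p-q)$ be the Lagrange polynomials for the nodes $1/k,\dots,k/k$. Let $\omega_p$ be $\theta_0^{-r}$ times the coefficient of $x^r$ in $P_p$. These weights recover the coefficient of $\theta^r$ exactly for polynomials of degree below $k$. Moreover,

$$\theta_0^r\sum_p|\omega_p|\le\sum_p\frac{(2k)^{k-1}}{(p-1)!\,(k-p)!}=\frac{4^{k-1}k^k}{k!}\le11^k .$$

The remainder of $u$ is at most $M22^{-k}$ at each node, which gives the error bound. ∎

### A.2 Sampling

*Proof of Lemma 2.* We dominate the process by one that ignores all conditions.

**Candidates.** Let each Poisson mechanism produce *root* candidates at the constant rate $c_\kappa$. Let each candidate of type $j$ have, independently for each $i$, a child of type $i$ with probability $\alpha_{ji}$, after the corresponding delay. Give every candidate a duration, with its path through the stages.

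A root is realized if its condition holds at its start. A child is realized if its parent is realized and $F_{ji}$ holds at the parent's start. The realized candidates follow our model.

A root and its descendants form a *family* $\xi$, of size $|\xi|$. The families form a Poisson process, with intensity $\nu$. A candidate is *alive* from its parent's start, or its own if it is a root, until its end. Fix a time $t$, and let $\ell_i(\xi)$ count the candidates of type $i$ in $\xi$ that are alive at $t$. Then $\ell_i(t)\le\sum_\xi\ell_i(\xi)$.

**Family sizes.** The row sums $x_j\le B$ of $\sum_d\alpha^d$ satisfy $x_j=1+\sum_i\alpha_{ji}x_i$. Let $\varphi_j=\mathbb Ee^{a|\xi|}$ for a root of type $j$. Induction in reverse topological order gives $\varphi_j\le1+2ax_j$, because

$$\varphi_j=e^a\prod_i\big(1+\alpha_{ji}(\varphi_i-1)\big)\le e^{a(2x_j-1)}\le1+a(2x_j-1)+4a^2B^2=1+2ax_j .$$

Thus $\varphi_j\le1+1/(2B)$.

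The vector $x'$ of column sums of $\sum_d\alpha^d$ has entries in $[1,B]$ and satisfies $\alpha^\top x'=x'-\mathbf 1\le(1-1/B)x'$. Hence the column sums of $\alpha^d$ are at most $B(1-1/B)^d$.

Now sum over the ancestral line of a candidate of type $i$ at depth $d$. Given this line, the family splits into $d+1$ independent parts, each with exponential moment at most $1+1/(2B)$. The candidate is alive for a mean time of at most $B+B^2$. Therefore

$$\int\ell_i(\xi)e^{a|\xi|}\,d\nu\le B^2(B+B^2)\sum_{d\ge0}\Big(1-\frac1B\Big)^d\Big(1+\frac1{2B}\Big)^{d+1}=:C_1<\infty .$$

Writing $\ell_I=\sum_{i\in I}\ell_i$, we get

$$\int(e^{a\ell_I}-1)\,d\nu\le C_1|I|,\qquad \nu(\ell_I>0)\le C_1|I| .\tag{6}$$

**Regularity.** The exponential formula and the void probability for Poisson processes turn (6) into the first and third bounds of (3). For the second bound it suffices to treat the all-absent and all-ongoing patterns, since at least half the entries of any pattern agree.

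The background occurrences that started in $[t-1,t]$ and are still ongoing have independent Poisson counts, with means at least $e^{-B}/B$. So all events of $I$ are absent with probability at most $\exp(-|I|e^{-B}/B)$.

For the other pattern, split the families into $J=\lceil4C_1/a\rceil$ independent layers of intensity $\nu/J$. By (6) and Markov's inequality, one layer has alive candidates in at least half of a given set $I'$ with probability at most $e^{-a|I'|/4}$.

Reveal the layers in turn, taking for $I'$ the events of $I$ that have no alive candidate so far. Except with probability $J\exp(-a2^{-J}|I|/4)$, every layer leaves more than half of $I'$. In that case some event of $I$ is not ongoing.

**Blocks.** Let block $p$ begin at $t_p$. Let $\mathcal F_p$ be generated by the complete families rooted before $t_p$ and the offsets of the earlier windows. These windows are $\mathcal F_p$-measurable. Let $\Omega_p\in\mathcal F_p$ be the event that all these families have ended by $t_p+\tau$.

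The time $X$ from a root to the end of a descendant at depth $d$ is a sum of $d$ delays and one duration. So $\mathbb Ee^{aX}\le C(1+1/(2B))^d$. Using $(X-\tau)_+\le e^{a(X-\tau)}/a$ and summing over ancestral lines as before, we find that $\Omega_p$ fails with probability at most $Cne^{-a\tau}$. For our choice of $\tau\ge1$, all $\Omega_p$ hold with probability at least $1-\delta/2$.

On $\Omega_p$, only families rooted after $t_p$ are alive from $t_p+\tau$ on. They are independent of $\mathcal F_p$. Given $\mathcal F_p$, the process from that time is therefore a Markov chain with generator $L$, and the bounds above show that its law is regular.

Let $\mathbb P^\circ$ be the average of these $m$ conditional laws. For each function of a window, the average of its $m$ conditional expectations is then its expectation under $\mathbb P$. The Azuma–Hoeffding inequality and a union bound give the stated accuracy, except with a further probability $\delta/2$. ∎

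### A.3 Uniform Expansion

*Proof of Theorem 3.* For a function $\Theta(z_0,\dots,z_p)$ of several states, let $L$ act on the last argument, and define

$$(\iota\Theta)(z_0,\dots,z_{p-1})=\Theta(z_0,\dots,z_{p-1},z_{p-1}).$$

A *word of order $k$* is a composition of $k$ copies of $L$ and some copies of $\iota$.

**Claim.** *For every word $\mathcal W$ of order $k\ge1$, $|\mathcal W\Phi|$ is bounded by a function $\Xi$ of its last argument with $\mathbb E\,\Xi(Z_t)\le C^{k+|R|}k!$ for all $t$.*

**The claim implies the theorem.** All functions below grow polynomially in the total load, which has all moments by (3). We may therefore iterate Dynkin's formula:

$$\begin{aligned}\mathbb E\,\Theta(Z_0,\dots,Z_{p\theta})={}&\sum_{r<k}\frac{\theta^r}{r!}\,\mathbb E(\iota L^r\Theta)(Z_0,\dots,Z_{(p-1)\theta})\\&+\int_0^\theta\frac{(\theta-s)^{k-1}}{(k-1)!}\,\mathbb E(L^k\Theta)(Z_0,\dots,Z_{(p-1)\theta},Z_{(p-1)\theta+s})\,ds .\end{aligned}$$

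Apply this to $\Phi$ with $p=8$. Then apply it to the $r$-th term with $p=7$ and $k-r$ in place of $k$, and continue down to $p=1$.

We obtain a polynomial of degree below $k$ whose coefficients do not depend on $k$. We also obtain at most one remainder for each decomposition $k=k_1+\dots+k_8$. By the claim, that remainder is at most $C^{k+|R|}\theta^kk!/\prod_pk_p!$. These bounds sum to $C^{k+|R|}(8\theta)^k$, as required.

**Moves.** We now prove the claim. Let the shift $T_j$ add an occurrence of $j$ in a random initial stage, and let $T_{ji}$ add one to $Q_{ji}$. For a set $D$ of events triggered by $j$, put

$$\alpha_D=\prod_{i\in D}\alpha_{ji},\qquad F_D=\prod_{i\in D}F_{ji},\qquad \Delta_D=\prod_{i\in D}(T_{ji}-1).$$

A start of $j$ acts on functions as $\sum_D\alpha_DF_DT_j\Delta_D$. Let $L_j$ generate the stage changes and ends of $j$, which have total rate at most $BN_j$.

Then $L$ is a sum of operators indexed by *moves* $(j,D,\kappa)$, where $\kappa$ is a Poisson mechanism of $j$ or the symbol $*$. In these two cases the operators are

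$$c_\kappa F_\kappa\,\alpha_DF_D\,\big(T_j\Delta_D-\mathbb 1_{D=\varnothing}\big),$$

$$\alpha_DF_D\Big[\sum_i\lambda_{ij}Q_{ij}\big(T_{ij}^{-1}T_j\Delta_D-\mathbb 1_{D=\varnothing}\big)+\mathbb 1_{D=\varnothing}L_j\Big].$$

Set $c_*=B$ and $F_*=1$. Each operator is a combination of shifts with total absolute coefficient at most $2^{|D|+1}c_\kappa\alpha_DF_\kappa F_D$, multiplied by $\ell_j$ if $\kappa=*$. Its shifts change $N$ only at $j$. They raise loads only on $\{j\}\cup D$, and by at most one each.

Suppose that a function depends only on the coordinates of a set $R'$ of events. A move annihilates it unless

$$D\subseteq R',\quad\text{and}\quad j\in R'\text{ or }D\ne\varnothing .$$

Call such a move *allowed* for $R'$. Its result depends only on $R'$, on $j$, and on the events in $F_\kappa F_D$.

Hence $\mathcal W\Phi$ is a sum over sequences of allowed moves $(j_l,D_l,\kappa_l)_{l\le k}$. Each sequence determines growing sets $R=R_0\subseteq\dots\subseteq R_k$, which do not depend on the state.

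**One sequence.** Fix a sequence, and let $I=\{j_1,\dots,j_k\}$. No shift changes $y$ outside $I$. Every event in $R_k\setminus(R\cup I)$ appears in one of the conditions. So the term vanishes unless its last argument matches a fixed pattern on at least $|R_k|-|R|-k$ events. Let $\chi$ be the indicator of this pattern.

Let $q_j$ count the $*$-moves at $j$, and let $s_j$ count the indices $l$ with $j\in\{j_l\}\cup D_l$. The term is at most

$$\chi\,\prod_l2^{|D_l|+1}c_{\kappa_l}\alpha_{D_l}\prod_{j\in I}(\ell_j+s_j)^{q_j}$$

in absolute value. We use three facts:

- $x^q\le q!\,(2/a)^qe^{ax/2}$ for $x\ge0$;
- $\sum_js_j=k+\sum_l|D_l|$;
- $\prod_jq_j!\le\prod_l(1+r_l)$, where $r_l$ counts the indices $l'<l$ with $j_{l'}=j_l$.

By the Cauchy–Schwarz inequality and (3),

$$\mathbb E[\chi e^{a\ell_I/2}]\le C^k\rho^{(|R_k|-|R|-k)/2}.$$

The expectation of our bound is thus at most

$$C^{k+|R|}\rho^{(|R_k|+k)/2}\prod_l\pi_l,\qquad \pi_l=(1+r_l)\,c_{\kappa_l}(2e)^{|D_l|}\alpha_{D_l}.\tag{7}$$

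**All sequences.** Fix the first $l-1$ moves, and let $R'=R_{l-1}$. For a given $j$, the sum of $(2e)^{|D|}\alpha_D$ over the allowed $D$ is

$$\beta_j=\mathbb 1_{j\in R'}+\prod_{i\in R'}(1+2e\alpha_{ji})-1\le\mathbb 1_{j\in R'}+C\sum_{i\in R'}\alpha_{ji}.$$

By (A2), $\beta_j\le C$ and $\sum_j\beta_j\le C|R'|$. Also $\sum_\kappa c_\kappa\le2B$, and there are fewer than $k$ earlier moves. So the sum of $\pi_l$ over all allowed $l$-th moves is at most $C(|R_{l-1}|+k)$.

The numbers $\pi_l/(C(|R_{l-1}|+k))$ therefore define a sub-probability distribution on sequences. Since $|R_{l-1}|\le|R_k|$, the sum of (7) over all sequences is at most

$$C^{k+|R|}\sup_{x\ge0}x^k\rho^{x/2}\le C^{k+|R|}k! .$$

This proves the claim. ∎

### A.4 Values of the Probes

Suppose that a statistic vanishes unless $Z$ makes at least $r$ transitions. For a fixed model, more than $r$ transitions occur with probability $O(\theta^{r+1})$, since jumps are bounded and rates grow at most linearly in the load. The coefficient of order $r$ is thus the expected sum of the statistic over paths with exactly $r$ transitions. A path with $k_p$ transitions in phase $p$ has as weight the product of its rates divided by $\prod_pk_p!$.

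This argument only identifies a coefficient, so it need not be uniform in $n$.

*Proof of Lemma 3.* Consider $V_SX_v[3]$ from a state $z$ with $y^S=1$. On a minimal path with nonzero value:

- every event of $S$ starts once in phase 1;
- a set $A\subseteq S$ ends in phase 2;
- $v$ starts in phase 3;
- $S\setminus A$ ends in phase 4.

The paths of phase 1 have a total weight $\Gamma_S(z)\ge B^{-|S|}$, as there are $|S|!$ orders and each start rate is at least $1/B$.

For the ends, the numbers of orders cancel the factorials. Averaging over the initial stages leaves the weight $\mu_S=\prod_{i\in S}\mu_i$, whatever $A$ is. The sign is $(-1)^{|S\setminus A|}$.

The start of $v$ has rate $f_v(y_A=1,y_{S\setminus A}=0,y_{S^c})$ plus the rate of its pending starts. The latter does not depend on $A$, so it cancels in the signed sum. By (1), one sweep has the value

$$\mu_S\,\Gamma_S(z)\,\partial_Sf_v(y).\tag{8}$$

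If $\partial_Sf_v\equiv0$, the second sweep has value zero from every state, and the first identity holds.

Otherwise $S$ consists of parents of $v$. By acyclicity, $v$ is then not a parent of any event in $S$. The weight $\Gamma_S$ depends only on the pending starts of $S$ and on $y$ at the parents of $S$. The start of $v$ in phase 3 therefore changes neither $\Gamma_S$ nor $\partial_Sf_v$.

So the second sweep has value $\mu_S\Gamma_S(z')\partial_Sf_v(y)$, where $z'$ is the state after phase 1 with the occurrences of $S$ removed. This does not depend on $A$ or on which mechanism started $v$. Summing over the first sweep gives $W_S(z)(\partial_Sf_v(y))^2$, where

$$W_S(z)=\mu_S^2\sum_{\text{paths of phase 1}}\text{weight}\cdot\Gamma_S(z')\ \ge B^{-4|S|}.$$

The requirement $y^S=1$ turns $\partial_S$ into $\nabla_S$. The second identity follows in the same way, with $g$ read off the state and no start of $v$. ∎

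Equation (4) follows from (8) for the set $\{i\}$, where $\Gamma_{\{i\}}=h_i$. The formula for $G_{ST}$ and the coefficients of order one follow directly from the path weights.

For (5), both $j$ and $v$ are already ongoing, so their starts leave $y$ unchanged. The order $j,v$ has weight $h_j(h_v+\gamma_{jv}F_{jv})$, and the order $v,j$ has weight $h_v(h_j+\gamma_{vj}F_{vj})$. Their difference gives (5).

### A.5 No Cancellation

*Proof of Lemma 4.* Normalize $\|g\|_1=1$, and call the family $\mathcal D$. Its sets have size at most $\log_2(2B\Lambda)$.

Let $\mathbb P'$ be the shift of $\mathbb P^\circ$ by a uniform time in $[0,H-1]$. This law is regular. Since $H\ge2$,

$$\mathbb E'|g(y(t))|\le2\,\mathbb E|g|\qquad\text{for }0\le t\le1 .\tag{9}$$

Some $T$ has $|g_T|\ge1/|\mathcal D|$, so $\mathbb E'|g_Ty^T|\ge\Lambda^{-C}$ by (3). By (2), some $S\in\mathcal D$ then has $\mathbb E'|\nabla_Sg|\ge\Lambda^{-C}$. If $S=\varnothing$, then $\nabla_Sg=g$, and (9) gives $\mathbb E|g|\ge\Lambda^{-C}$.

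Otherwise let $u(\theta)=\mathbb E'\big[V_S\,g[2]\,V_S'\,g[6]\big]$. Expanding both copies of $g$ into monomials shows that Theorem 3 applies to $u$, with a prefactor $M\le\Lambda^C$. By Lemma 3, its coefficient of order $4|S|$ is at least $\Lambda^{-C}$.

Choose $k=O(\log\Lambda)$ in Lemma 1 so that the error is at most half of this bound. The weights have total magnitude at most $\Lambda^C$. Hence some $\theta\le\theta_0$ satisfies

$$\Lambda^{-C}\le|u(\theta)|\le\mathbb E'|g(y(2\theta))| .$$

Again (9) gives $\mathbb E|g|\ge\Lambda^{-C}$. In both cases we conclude with $\mathbb Eg^2\ge(\mathbb E|g|)^2$. ∎

### A.6 Delays

*Proof of Lemma 5.* We have $|R|\le B/\varepsilon+w$, so $\theta|R|\le1$ when $C'$ is large.

Let $M$ count the starts and ends among $R$ in phases 1–5. By (3), their intensity $r_t$ satisfies $\mathbb Er_t^2\le C|R|^2$. Hence

$$\mathbb EM^2\le2\,\mathbb E\!\int r_t\,dt+2\,\mathbb E\Big(\int r_t\,dt\Big)^2\le C\theta|R|,$$

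and by the Cauchy–Schwarz inequality

$$\mathbb E[M(M-1)]=2\,\mathbb E\!\int M(t-)\,r_t\,dt\le C(\theta|R|)^{3/2}.$$

Let $M_j$ count the starts of $j$ in phase 3. Then $\mathbb 1_{\mathcal E}\ge F_{jv}M_j-M(M-1)$. Since $h_j\ge1/B$, Lemma 4 gives

$$\mathbb P(\mathcal E)\ge\theta\Lambda^{-C}-C(\theta|R|)^{3/2}.$$

This proves the first claim when $C'$ is large.

For the second claim, write $\alpha=\alpha_{jv}$ and $\lambda=\lambda_{jv}$. Condition on $Z_0$ and on the evolution of the ancestors of $v$. By acyclicity, that evolution does not depend on the mechanisms of $v$. On $\mathcal E$, the starts of $v$ in phases 1–5 then come from three independent sources:

- a Poisson process of rate $f(y(t))$;
- one exponential time for each start pending at time $0$;
- with probability $\alpha$, one point at an exponential delay after the start of $j$.

Each $K_p$ is a sum of independent Poisson and Bernoulli variables, with mean at most $C\theta(1+\ell_v(0))$. Its third factorial moment is at most the cube of its mean. So replacing $\min(K_p,2)$ by $K_p$ changes the conditional mean of $Y$ by at most $C\theta^3(1+\ell_v(0))^3$.

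The mean of the Poisson part cancels against the integral in $Y$.

A pending start of rate $\lambda'$ falls in phase $p$ with probability $\lambda'\theta-\lambda'^2\theta^2(p-\tfrac12)+O(\theta^3)$. As $\sum_p\psi_p=\sum_pp\,\psi_p=0$, it contributes $O(\theta^3)$.

The newly triggered point contributes its probability of falling in phase 5 minus that of falling in phase 4. This is $-\alpha\lambda^2\theta^2+O(\theta^3)$.

Altogether,

$$\big|\mathbb EY+\alpha\lambda^2\theta^2\,\mathbb P(\mathcal E)\big|\le C\theta^3\,\mathbb E\big[(1+\ell_v(0))^3M_j\big]\le C\theta^4 .$$

The last step replaces $M_j$ by its compensator $\int_{\text{phase }3}h_j\,dt$ and uses the Cauchy–Schwarz inequality with (3). ∎

### A.7 Lower Bound

*Proof of Theorem 2.* In the first model, every event has only a background of rate $1/2$, with exponential durations of rate $1$. The second model gives event $n$ one more Poisson mechanism, with rate $\varepsilon$ and condition $on(1)\wedge\dots\wedge on(w)$. Both satisfy all conditions of Theorem 1 with $B=2$.

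Events $1,\dots,w$ are independent, and at any time each is ongoing with probability at most $1/2$. The added mechanism therefore fires during $[0,\mathcal T]$ with probability at most $\varepsilon2^{-w}\mathcal T=\mathcal T/\Lambda$. This bounds the total variation distance between the two sequences. Succeeding with probability $2/3$ in both models requires a distance of at least $1/3$. ∎
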